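# A Product Law for Inexact Line Searches in Variable Metric and Interleaved Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable metric method minimizes a strictly convex quadratic in $n$ variables once $n$ of its line searches have been exact. We determine what remains of this property when no search need be exact. Measure each search by the ratio of its final slope to its initial slope. For the convex Broyden class, with steps that do not increase the function, the relative error is at most a constant times the product of the absolute ratios, with the $n-1$ smallest left out. The constant is independent of the steps and of their number. For the BFGS method, on a suitable quadratic in each dimension, the bound is attained up to a constant for every sequence of ratios. Allowing a constant factor per step, we extend the upper bound to interleaved methods whose directions are not too short. It extends further to smooth uniformly convex functions, provided the errors are summable and no ratio is counted as smaller than the error at the start of its cycle.

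## 1. Introduction

In 1972 Powell [2] showed that the quadratic termination of variable metric methods can survive inexact line searches: $n$ exact searches suffice, and they need not be consecutive. Nazareth and Nocedal [1, Theorem 3.3], extending a theorem of Buckley [3], proved the same when steps of conjugate gradient type are interleaved with the updates. Kolda, O'Leary and Nazareth [4] give related results for skipped updates.

These theorems give full credit to an exact search and none to any other. We ask what an inexact search is worth. Let $d_j$ be the search direction and $g_j$ the gradient at $x_j$, and put

$$
\theta_j=\frac{g_{j+1}^Td_j}{g_j^Td_j},\qquad e_j=\sqrt{2\,(f(x_j)-f(x^*))}.
$$

An exact search has $\theta_j=0$, and the strong Wolfe condition bounds $|\theta_j|$. Let $\Pi_{k,r}$ be the product of $|\theta_0|,\dots,|\theta_{k-1}|$ after the $r$ smallest factors have been deleted, with $\Pi_{k,r}=1$ if $r\ge k$. For a strictly convex quadratic, updates from the convex Broyden class and $|\theta_j|\le1$, we prove

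$$
\Pi_{k,0}\;\le\;e_k/e_0\;\le\;C\,\Pi_{k,n-1},\tag{1.1}
$$

where $C$ depends only on the Hessian and the initial metric. Up to this constant, all but $n-1$ of the searches are as effective as they would be on a function of one variable. Termination is the case in which $n$ factors vanish.

Two kinds of quantitative result precede this one.

The first kind concerns exact or nearly exact searches. It includes Schuller's order of convergence [5] for exact searches, and Stoer's $n$-step quadratic convergence [6] for searches whose relative error is of the order of the gradient.

The second kind uses the trace and determinant potential of Byrd and Nocedal [7], and has led to explicit rates for unit steps [8] and for Armijo–Wolfe searches [9]. On a quadratic, this potential bounds the sum of the squared sines of the angles between the search directions and the Newton directions by a constant $c$. If $|\theta_j|\le\theta<1$, this gives $e_k/e_0\le(\theta^2+c/k)^{k/2}$. That bound does not vanish at $\theta=0$, and its ratio to $\theta^k$ tends to $\exp(c/2\theta^2)$. In (1.1) the ratio is at most $C\theta^{-(n-1)}$, and the exponent is best possible. We know of no earlier bound of the form (1.1).

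The paper is arranged as follows. Section 2 proves (1.1) and its sharpness. Section 3 treats interleaved methods and nonquadratic functions. Section 4 draws consequences for the choice of line search tolerances.

## 2. Variable Metric Methods with Inexact Line Searches

In this section $f(x)=\frac12(x-x^*)^TA(x-x^*)$, with $A$ symmetric and positive definite. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the sum of the singular values.

### 2.1. Basics

#### 2.1.1. Algorithms

Given $x_0$ and a symmetric positive definite $H_0$, set

$$
d_j=-H_jg_j,\qquad s_j=\alpha_jd_j,\qquad x_{j+1}=x_j+s_j,\qquad y_j=g_{j+1}-g_j,
$$

where $\alpha_j\ne0$ is arbitrary. The iteration stops if $g_j=0$. When discussing a single step we omit the index $j$ and write $+$ for $j+1$. The update is

$$
H_+=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\beta\,(y^THy)\,ww^T,\qquad
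w=\frac{Hy}{y^THy}-\frac{s}{s^Ty}.\tag{2.1}
$$

The parameter $\beta\in[0,1]$ may vary from step to step. This is the convex Broyden class, with BFGS at $\beta=1$ and DFP at $\beta=0$.

Let $h_1,\dots,h_n$ be the eigenvalues of $H_0A$, and put

$$
K=\max_i\max(h_i,h_i^{-1}),\qquad D=\prod_i\max(1,h_i^{-1}),\qquad \Delta=\sum_i(h_i+h_i^{-1}-2).
$$

#### 2.1.2. Properties and Interpretations

The substitutions $x\mapsto A^{1/2}(x-x^*)$ and $H\mapsto A^{1/2}HA^{1/2}$ preserve the algorithm and the numbers $\theta_j$ and $e_j$. In proofs we therefore take $A=I$, so that $y=s$ and $e=|g|$. Define

$$
u=d/|d|,\quad P=I-uu^T,\quad M=H-I,\quad N=PMP,\quad v=PMu,
$$

and let $a=u^THu$ and $\bar a=u^TH^{-1}u$. Since $Hu=au+v$, formula (2.1) becomes

$$
M_+=N-c\,vv^T,\qquad c=(1-\beta)/a.\tag{2.2}
$$

Let $J$ and $\bar J$ be the compressions of $H$ and $H^{-1}$ to $u^\perp$. Then $H_+u=u$, and $H_+$ acts on $u^\perp$ as $J'=J-cvv^T$. Put

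$$
\gamma=\det J'/\det J=1-c\,v^TJ^{-1}v.
$$

**a) The matrices.** The following estimates are of a standard kind; compare Fletcher [10] and [7]. Neither they nor (2.2) use the relation $d=-Hg$.

**Lemma 2.1.** *The update does not increase $\operatorname{tr}(H+H^{-1})$. For all $j$ we have $K^{-1}I\le H_j\le KI$, $\det H_j\le D\det H_0$ and $0<\gamma_j\le1$. Moreover*

$$
\sum_j|v_j|^2\le K\Delta,\qquad \prod_j\gamma_j\ge \exp(-\Delta).
$$

*Proof.* The Schur complement formula gives $\bar J^{-1}=J-vv^T/a$, so

$$
\bar J^{-1}\le J'\le J.
$$

The bounds on $H_j$ follow by induction. By interlacing, the product of the eigenvalues exceeding $1$ cannot increase, and this gives the determinant bound.

Next, $\operatorname{tr}J'\le\operatorname{tr}H-a$ and $\operatorname{tr}J'^{-1}\le\operatorname{tr}H^{-1}-\bar a$. Hence the nonnegative quantity $\operatorname{tr}(H+H^{-1}-2I)$ falls by at least

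$$
a+\bar a-2=u^TMH^{-1}Mu\ge|v|^2/K.
$$

The numbers $a_j+\bar a_j-2$ therefore have sum at most $\Delta$. Finally, $\det J=\bar a\det H$ and $\det\bar J^{-1}=\det H/a$. Thus $1\ge\gamma\ge1/(a\bar a)\ge \exp(2-a-\bar a)$. ∎

**b) The directions.** After division by a determinant, the directions satisfy a simple recurrence.

**Lemma 2.2.** *The vector $p=d/\det H$ satisfies*

$$
p_+=|p|\left(\frac\theta\gamma\,u-v\right).\tag{2.3}
$$

*Proof.* We have $u^Tg=-|d|\bar a$. The equation $PHg=0$ reads $(u^Tg)v+JPg=0$, so $Pg=|d|\bar aJ^{-1}v$. The step multiplies $u^Tg$ by $\theta$ and leaves $Pg$ unchanged. Since $J'J^{-1}v=\gamma v$, we obtain $d_+=|d|\bar a(\theta u-\gamma v)$. Now divide by $\det H_+=\gamma\bar a\det H$. ∎

**c) Volumes.** The termination proof in [1] follows a subspace whose dimension grows at each exact search. We replace dimensions by volumes.

For an $n\times n$ matrix $X$ and an index set $\mathcal I$, let $X_{\mathcal I}$ be the exterior product of the columns indexed by $\mathcal I$. If $\omega$ is the scalar $1$, a vector, or an exterior product of two vectors, define

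$$
V_r(X;\omega)^2=\sum_{|\mathcal I|=r}|\omega\wedge X_{\mathcal I}|^2,\qquad V_r(X)=V_r(X;1),\qquad V_{-1}=0.
$$

This is the Frobenius norm of the map $\zeta\mapsto\omega\wedge(\Lambda^rX)\zeta$, so any orthonormal basis may be used to form the columns. We need four elementary facts.

**(V1)** $V_r(X;\omega)$ is a seminorm in $\omega$. Also $V_r(XY;\omega)\le\|Y\|^rV_r(X;\omega)$ and $V_r(X;z\wedge\omega)\le|z|V_r(X;\omega)$.

**(V2)** $V_r(X;u)=V_r(PX)$ and $V_r(X;u\wedge q)=V_r(PX;Pq)$. If $X=PX$ and $q=Pq$, then $V_r(X;tu+q)^2=t^2V_r(X)^2+V_r(X;q)^2$.

**(V3)** Let $X=\operatorname{diag}(\eta_i)$ and $\eta_{\mathcal I}=\prod_{i\in\mathcal I}\eta_i$. Then

$$
V_r(X)^2=\sum_{|\mathcal I|=r}\eta_{\mathcal I}^2,\qquad
V_r(X;q)^2=\sum_{|\mathcal I|=r}\eta_{\mathcal I}^2\sum_{l\notin\mathcal I}q_l^2 .
$$

**(V4)** $V_0(X;q)=|q|$, and $V_r(X;q)=0$ for $r\ge n$.

For one step of the algorithm, put

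$$
\varphi_r=V_r(M;p)^2,\qquad \psi_r=|p|^2V_r(M_+)^2,\qquad \xi_r=|p|^2V_{r-1}(N;v)^2 .
$$

**Lemma 2.3.** *For every $r\ge0$,*

$$
\varphi_r^+=(\theta/\gamma)^2\psi_r+\xi_{r+1}.\tag{2.4}
$$

*For BFGS, $\gamma=1$ and $\psi_r+\xi_r=\varphi_r$. In general $\psi_r+\xi_r\le\lambda\varphi_r$, where*

$$
\lambda=1+8K(\|M\|_*-\|N\|_*)+2K^2|v|^2 .
$$

*Proof.* Corresponding columns of $M_+$ and $N$ differ by multiples of $v$, so $V_r(M_+;v)=V_r(N;v)$. Now (2.3) and (V2) give (2.4).

Take an orthonormal basis beginning with $u$. The first column of $PM$ is $v$, and the first column of $N$ is zero. Their other columns agree. Separating the index sets that contain the first index gives

$$
Q:=V_r(M;u)^2=V_r(PM)^2=V_r(N)^2+V_{r-1}(N;v)^2.\tag{2.5}
$$

Since $\varphi_r=|p|^2Q$, this proves the assertion for BFGS, where $M_+=N$.

For general $\beta$ the case $r=0$ is trivial, so let $r\ge1$. Choose coordinates on $u^\perp$ in which $N=\operatorname{diag}(\eta_i)$. Let $m_i$ be the sum of $\eta_{\mathcal I}^2$ over the sets of size $r-1$ that do not contain $i$. Then

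$$
V_{r-1}(N;v)^2=\sum_iv_i^2m_i,\qquad \eta_i^2m_i\le V_r(N)^2\le Q.\tag{2.6}
$$

The principal minors of $N-cvv^T$ are $\eta_{\mathcal I}-c\sum_{i\in\mathcal I}v_i^2\eta_{\mathcal I\setminus\{i\}}$. For distinct $i,l\notin\mathcal I$, the minor with rows $\mathcal I\cup\{i\}$ and columns $\mathcal I\cup\{l\}$ is $\pm cv_iv_l\eta_{\mathcal I}$. All other minors vanish. We sum the squares of the minors of order $r$ and apply the Cauchy–Schwarz inequality to the terms in $c^2$. This gives

$$
V_r(M_+)^2\le V_r(N)^2+2c\sum_iv_i^2|\eta_i|m_i+2c^2|v|^2Q.\tag{2.7}
$$

If $Q=0$, the right side vanishes and we are done. Otherwise let $z_i=v_i|\eta_i|m_i/Q$, so that the middle term of (2.7) is $2cQ\,v^Tz$. By (2.6),

$$
|z|\le1,\qquad \sum_i|\eta_i|z_i^2\le v^Tz.
$$

Let $\Sigma$ be a diagonal matrix of signs $\pm1$ with $N\Sigma=\operatorname{diag}(|\eta_i|)$. The matrix $[\,z/2,\ (I-zz^T/4)^{1/2}\Sigma\,]$ has orthonormal rows. Its trace inner product with $[\,v,\ N\,]$ is therefore at most $\|PM\|_*\le\|M\|_*$. Since $(I-zz^T/4)^{1/2}\ge I-zz^T/4$, we get

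$$
\|M\|_*\ge\tfrac12v^Tz+\|N\|_*-\tfrac14\sum_i|\eta_i|z_i^2\ge\|N\|_*+\tfrac14v^Tz.
$$

Insert this bound on $v^Tz$ in (2.7), and use $c\le K$ and (2.5). ∎

For BFGS the lemma has a simple interpretation. Regard $\varphi_r$ as a mass at level $r$, where $0\le r\le n-1$. At each step the mass at a level splits in two. One part stays and is multiplied by $\theta^2$, and the other moves down one level unchanged. The mass at level $0$ is $|p|^2$. No mass can move down more than $n-1$ times, so none can escape more than $n-1$ of the factors $\theta_j^2$.

### 2.2. The Product Law

Let $S_r$ be the $r$-th elementary symmetric function of the numbers $(h_i-1)^2$. Put $\Gamma=1$ if every update is BFGS, and otherwise

$$
\Gamma=\exp\Big(8K\sum_i|h_i-1|+12K^3\Delta\Big).
$$

**Theorem 2.1.** *Apply the method of Section 2.1.1 to a strictly convex quadratic, with any nonzero step lengths and any $\beta_j\in[0,1]$. Then*

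$$
e_k^2\le K^4D^2\,\Gamma\,e_0^2\sum_{r=0}^{\min(k,n-1)}S_r\,\Pi_{k,r}^2.\tag{2.8}
$$

*If all $|\theta_j|\le1$, then (1.1) holds with $C=2^{n/2}K^{n+2}\Gamma^{1/2}$.*

*Proof.* Fix $k$. For $0\le j\le k$, let $\pi_{jr}$ be the largest product obtainable from $\theta_j^2,\dots,\theta_{k-1}^2$ by deleting exactly $r$ factors. Set $\pi_{jr}=0$ if $r<0$ or $r>k-j$. Then

$$
\pi_{jr}\ge\theta_j^2\pi_{j+1,r},\qquad \pi_{jr}\ge \pi_{j+1,r-1}.
$$

By Lemma 2.3, taking $\lambda_j=1$ for BFGS,

$$
\sum_r\pi_{j+1,r}\,\varphi_{j+1,r}
\le\gamma_j^{-2}\sum_r\pi_{jr}(\psi_{jr}+\xi_{jr})
\le\gamma_j^{-2}\lambda_j\sum_r\pi_{jr}\,\varphi_{jr}.\tag{2.9}
$$

By (2.2), $\|N_j\|_*\ge\|M_{j+1}\|_*-K|v_j|^2$. Lemma 2.1 therefore gives

$$
\sum_j(\lambda_j-1)\le8K\|M_0\|_*+10K^3\Delta,
$$

and hence $\prod_j\gamma_j^{-2}\lambda_j\le\Gamma$.

The sum $\sum_r\pi_{kr}\varphi_{kr}$ equals $|p_k|^2$. At the other end, $\varphi_{0r}\le S_r|p_0|^2$ by (V1) and (V3), and $\varphi_{0r}=0$ for $r\ge n$. Iterating (2.9) gives

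$$
|p_k|^2\le\Gamma|p_0|^2\sum_{r=0}^{\min(k,n-1)}S_r\Pi_{k,r}^2.
$$

Since $e_k\le K|p_k|\det H_k$ and $|p_0|\det H_0\le Ke_0$, inequality (2.8) follows.

Suppose now that all $|\theta_j|\le1$. Then $\Pi_{k,r}\le\Pi_{k,n-1}$ for $r\le n-1$, and

$$
D^2\sum_rS_r\le\prod_i\max(1,h_i^{-2})\big(1+(h_i-1)^2\big)\le(2K^2)^n.
$$

This proves the upper bound in (1.1). The lower bound follows from $|g_+|^2=\theta^2(u^Tg)^2+|Pg|^2\ge\theta^2|g|^2$. ∎

If $H_0-A^{-1}$ has rank $r_0<n$, then $S_r=0$ for $r>r_0$. In that case $n-1$ may be replaced by $r_0$ in (1.1).

### 2.3. Sharpness

One might expect the lost searches to be the first $n-1$. In fact the starting point can be chosen so that the most accurate ones are lost, wherever they occur.

**Theorem 2.2.** *Let $n\ge2$, $R=36n$, $H_0=I$ and $A=\operatorname{diag}(1,1+R,\dots,1+R^{n-1})$. There is a constant $c_n>0$ with the following property. For every $k$ and every $\theta_0,\dots,\theta_{k-1}\in[-1,1)$ with $\Pi_{k,n-1}>0$, there is a starting point $x_0\ne x^*$ from which BFGS with these ratios gives*

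$$
e_k\ge c_n\Pi_{k,n-1}\,e_0.
$$

*Proof.* The errors do not increase, so by extending the sequence we may assume $k\ge n-1$. Let $j_1<\dots<j_{n-1}$ be the indices of the deleted factors. Suppose first that no $\theta_j$ is zero.

In normalized variables $M_0=\operatorname{diag}(0,R,\dots,R^{n-1})$. Denote the coordinate vectors by $q_0,\dots,q_{n-1}$. Put $Y_j=P_0\cdots P_{j-1}$ and $\rho_j=|p_{j+1}|/|p_j|$. By (2.2) and (2.3),

$$
M_j=Y_j^TM_0Y_j,\qquad
\rho_ju_{j+1}=(\theta_j+u_j^TM_ju_j)u_j-M_ju_j,\qquad \rho_j\ge|\theta_j|.\tag{2.10}
$$

We shall choose $u_0$ so that $\rho_{j_l}\ge4/9$ for every $l$.

Take $u_0$ proportional to $(1,\tau_1,\dots,\tau_{n-1})$ with $\tau\in[0,1]^{n-1}$, and consider the equations

$$
\sum_{j\le j_l}|q_l^Tu_j|=R^{-l},\qquad l=1,\dots,n-1.\tag{2.11}
$$

The left sides are continuous in $\tau$. If $\tau_l=0$, then $q_l$ remains an eigenvector of $M_j$ orthogonal to $u_j$, so the $l$-th left side is zero. If $\tau_l=1$, it is at least $n^{-1/2}>R^{-l}$. The Poincaré–Miranda theorem says that a continuous map of a cube has a zero if each component has opposite signs on the corresponding pair of opposite faces. Hence (2.11) has a solution, which we fix.

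Let $z_j=Y_ju_j$, so that $|z_j|\le1$. For any vector $q$, telescoping gives

$$
Y_jq-q=-\sum_{i<j}(u_i^Tq)z_i,\qquad |Y_j^Tq-q|\le\sum_{i<j}|u_i^Tq|.\tag{2.12}
$$

In particular $|q^Tz_j|\le\sum_{i\le j}|u_i^Tq|$.

Fix $l$, write $\eta=R^l$, and let $j\le j_l$. By (2.11), the components of $M_0z_j$ with index at least $l$ have modulus at most $1$. The remaining components together have norm at most $R^{l-1}$. Therefore

$$
|M_ju_j|\le|M_0z_j|\le nR^{l-1}=\eta/36.
$$

It follows that $\rho_j$ and $|\theta_j+u_j^TM_ju_j|$ are both at most $\eta/18$.

Put $t_j=|q_l^Tu_j|$ and $T_j=\sum_{i<j}t_i$. By (2.12),

$$
|M_jq_l-\eta q_l|=\big|Y_j^TM_0(Y_jq_l-q_l)+\eta(Y_j^Tq_l-q_l)\big|\le2\eta T_j.
$$

Taking the $q_l$ component in (2.10), we get

$$
\rho_jt_{j+1}\ge\tfrac{17}{18}\eta t_j-2\eta T_j.
$$

If $T_j\le t_j/8$, then $\rho_jt_{j+1}\ge\eta t_j/2$. Hence $t_{j+1}\ge9t_j$, and so $T_{j+1}\le t_{j+1}/8$. Since $T_0=0$, these inequalities hold for all $j\le j_l$. At $j=j_l$, equation (2.11) gives $t_j\ge8/(9\eta)$. Thus $\rho_j\ge\rho_jt_{j+1}\ge4/9$, as required.

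If some $\theta_j$ vanish, their indices are among the $j_l$. Replace them by nonzero numbers tending to zero, and take a subsequence along which $u_0$ converges. Every $\rho_j$ stays bounded away from zero, so (2.10) and the bounds pass to the limit.

In both cases $|p_k|\ge(4/9)^{n-1}\Pi_{k,n-1}|p_0|$. By Lemma 2.1 the theorem holds with $c_n=(4/9)^{n-1}K^{-2n-2}$. ∎

## 3. Interleaved Methods and Nonquadratic Functions

We now assume that $f$ is twice continuously differentiable on $\mathbb R^n$, and that its Hessian is Lipschitz continuous, bounded and uniformly positive definite.

### 3.1. The Algorithm

We use the interleaved method of [1, Algorithm 3.1], without its requirement of exact searches.

**Algorithm 3.1.** Choose indices $0=k_0<k_1<\cdots$. Cycle $m$ consists of the steps $k_m\le j<k_{m+1}$. Within a cycle the matrix $H$ is fixed, and

$$
d_j=-Hg_j+\sigma_jd_{j-1},\qquad x_{j+1}=x_j+\alpha_jd_j.
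$$

Here $\sigma_{k_m}=0$, and the other $\sigma_j$ are arbitrary. At the end of the cycle, $H$ is updated by (2.1), using the last step and any $\beta\in[0,1]$.

Cycles of length one give the method of Section 2. Put $\varepsilon_j=e_j$; if $f$ is quadratic, we may instead put $\varepsilon_j=0$. We assume the following, for some $L\ge1$.

**(i)** $f(x_{j+1})\le f(x_j)$ for all $j$. The last step of each cycle has $\alpha_jg_j^Td_j\ne0$ and $|\theta_j|\le1$.

**(ii)** $|g_j|\le L|d_j|$ whenever $\sigma_j\ne0$.

**(iii)** $\varepsilon_0\le1$ and $\sum_j\varepsilon_j\le L$.

Condition (iii) is no restriction for quadratics. For BFGS with an update at every step and Wolfe searches, $\sum e_j$ is finite by Powell [11], so (iii) holds from some iterate on.

The *accuracy* of cycle $m$ is

$$
\vartheta_m=\max\big(|\theta_{k_{m+1}-1}|,\ \varepsilon_{k_m}\big).
$$

Let $\widehat\Pi_{m,r}$ be the product of $\vartheta_0,\dots,\vartheta_{m-1}$ with the $r$ smallest factors deleted, and let it be $1$ if $r\ge m$.

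### 3.2. The Product Law

**Theorem 3.1.** *Under (i)–(iii), Algorithm 3.1 satisfies*

$$
e_{k_m}\le C^{k_m}\,\widehat\Pi_{m,n-1}\,e_0 .
$$

*The constant $C$ depends only on $n$, $f$, $L$ and a bound for $\|H_0\|$ and $\|H_0^{-1}\|$.*

*Proof.* Normalize so that $\nabla^2f(x^*)=I$. The letter $C$ denotes various constants of the stated kind. The quantities $e_j$, $|g_j|$ and $|x_j-x^*|$ are comparable, and $e_j$ does not increase. Hence $|s_j|\le C|g_j|$, and $|g_i|\le C|g_j|$ for $i\ge j$.

Let $G_j$ be the average Hessian along step $j$, so that $y_j=G_js_j$. Both $\|G_j-I\|$ and $\|G_j^{-1}-I\|$ are at most $C\varepsilon_j$. Thus

$$
g_{j+1}=g_j+s_j+z_j,\qquad |z_j|\le C\varepsilon_j|g_j|.\tag{3.1}
$$

*Bounds on the matrices.* Apply Lemma 2.1 to the quadratic with Hessian $G_j$. It shows that an update at step $j$ does not increase $\operatorname{tr}(HG_j)+\operatorname{tr}(H^{-1}G_j^{-1})$. The update therefore multiplies $\operatorname{tr}(H+H^{-1})$ by at most $(1+C\varepsilon_j)^2$. By (iii), all the matrices and their inverses are bounded by $C$. Together with (ii), this gives $|g_j|\le C|d_j|$ at every step.

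*The steps of a cycle.* Consider a cycle of length $\ell$, with matrix $H=I+M$ and accuracy $\vartheta$. Let $g$ and $\varepsilon$ be the first values of $g_j$ and $\varepsilon_j$ in it. Define

$$
F_r=V_r(M;g)+\varepsilon|g|V_r(M)\quad(0\le r<n),\qquad F_n=0.
$$

For $j$ in the cycle, put $u_j=d_j/|d_j|$ and

$$
B_{jr}=V_r(M;g_j),\qquad U_{jr}=|g_j|V_r(M;u_j),\qquad W_{jr}=V_r(M;u_j\wedge g_j).
$$

Since $|\sigma_jd_{j-1}|\le|d_j|+|Hg_j|\le C|d_j|$, we can write

$$
u_j=-Hg_j/|d_j|+\sigma_j'u_{j-1},\qquad |\sigma_j'|\le C.
$$

By (3.1) it follows that

$$
u_j\wedge g_j=-(Mg_j\wedge g_j)/|d_j|+\sigma_j'\,u_{j-1}\wedge(g_{j-1}+z_{j-1}).
$$

By (V3), $V_r(M;Hq)\le CV_r(M;q)$ for every $q$. Also $V_r(M;Mq\wedge q)\le|q|V_{r+1}(M;q)$, as is seen by forming the columns of $M$ in a basis beginning with $q/|q|$. Hence

$$
\begin{aligned}
U_{jr}&\le C(B_{jr}+U_{j-1,r}),\\
B_{j+1,r}&\le B_{jr}+CU_{jr}+C\varepsilon|g|V_r(M),\\
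W_{jr}&\le C(B_{j,r+1}+W_{j-1,r}+\varepsilon U_{j-1,r}).
\end{aligned}
$$

The terms with index $j-1$ are absent at the first step, and $B_{jn}=0$. By induction, throughout the cycle and for $0\le r<n$,

$$
B_{jr},\,U_{jr}\le C^\ell F_r,\qquad W_{jr}\le C^\ell(F_{r+1}+\varepsilon F_r).\tag{3.2}
$$

*The update.* Let $j$ be the last step of the cycle, and define $P$, $v$ and $c$ from $u=u_j$ as in Section 2. Formula (2.1), with $y=Gs$, is smooth in $G$ on the compact sets concerned. Comparing it with (2.2) gives

$$
M_+=PM(P-cuv^T)+Z,\qquad \|Z\|\le C\varepsilon.
$$

Expand the exterior products by multilinearity and use (V1). This gives

$$
V_r(M_+;\omega)\le C\sum_{i=0}^r\varepsilon^iV_{r-i}(PM;\omega).
$$

Write $\widetilde F_r=\sum_{i=0}^r\varepsilon^iF_{r-i}$. By (V2) and (3.2),

$$
|g_j|V_r(M_+)\le C^\ell\widetilde F_r,\qquad
V_r(M_+;Pg_j)\le C^\ell(F_{r+1}+\varepsilon\widetilde F_r).
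$$

The new gradient is $g_{j+1}=Pg_j+\theta_j(u^Tg_j)u+Pz_j$, which differs from $Pg_j$ by at most $C\vartheta|g_j|$. The quantities $F_r^+$ of the next cycle therefore satisfy

$$
F_r^+\le C^\ell\big(F_{r+1}+\vartheta\widetilde F_r\big),\qquad 0\le r<n.\tag{3.3}
$$

*Induction over the cycles.* We claim that, for a suitable constant $C_1$, at the start of cycle $m$,

$$
F_r\le C_1^{k_m+1}\,\widehat\Pi_{m,n-1-r}\,e_0,\qquad 0\le r<n.
$$

This is clear for $m=0$. Every earlier accuracy lies in $[\varepsilon_{k_m},1]$, so

$$
\varepsilon_{k_m}^i\widehat\Pi_{m,t+i}\le\widehat\Pi_{m,t}.
$$

Thus $\widetilde F_r$ obeys the bound claimed for $F_r$, up to a factor $n$. Moreover $\vartheta_m\widehat\Pi_{m,t}\le\widehat\Pi_{m+1,t}$, and $\widehat\Pi_{m,t-1}\le\widehat\Pi_{m+1,t}$ for $t\ge1$. Since $F_n=0$, inequality (3.3) completes the induction. Taking $r=0$ proves the theorem. ∎

Any finite run with nonzero directions satisfies (ii) for some $L$. For the convex class, Theorem 3.1 therefore contains the termination theorem of [1]: on a quadratic, $n$ cycles that end in exact searches reach the minimum.

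### 3.3. The Need for Condition (ii)

The termination theorem needs no uniform bound such as (ii), but its quantitative form does. Take $n=2$, $A=I$ and $H_0=\operatorname{diag}(1,2)$, and use cycles of two steps. Suppose a cycle starts with gradient $(b_1,b_2)$, where $b_1b_2\ne0$.

A first step with $\alpha=1/4$ gives the gradient $(3b_1/4,\,b_2/2)$. With $\sigma=-1/2$, the second direction is the descent direction $(-b_1/4,\,0)$. A search with ratio $\theta$, where $0<|\theta|<1$, then gives the gradient $(3\theta b_1/4,\,b_2/2)$. The update leaves $H$ unchanged.

The cycle can be repeated indefinitely, and $e_{2m}\ge2^{-m}|b_2|$ however small $\theta$ is. Without (ii), the bound of Theorem 3.1 thus fails for every constant independent of $\theta$.

## 4. Strategies

### 4.1. A Fixed Tolerance

The following count is immediate from Theorem 2.1.

**Corollary 4.1.** *Apply BFGS to a strictly convex quadratic with $|\theta_j|\le\theta$, where $0<\theta<1$. For $0<\delta<1$, we have $e_k\le\delta e_0$ as soon as*

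$$
k\ge n-1+\frac{\log(1/\delta)+(n+2)\log(\sqrt2K)}{\log(1/\theta)}.
$$

The count is logarithmic in $K$, whether the initial metric is too large or too small. It reduces to $n$ steps when $\theta$ is small enough.

Theorem 2.2 also shows where extra accuracy does not help. Making the best $n-1$ searches more accurate than the $n$-th best leaves $\Pi_{k,n-1}$ unchanged. On the quadratic of that theorem, it improves the worst-case error by at most a constant factor.

### 4.2. A Decreasing Tolerance

Write $E_m=e_{k_m}$.

**Corollary 4.2.** *Consider an infinite run of Algorithm 3.1 that satisfies (i)–(iii) with $\varepsilon_j=e_j$ and has cycles of bounded length. Suppose that the last search of cycle $m$ has $|\theta|\le LE_m^\nu$, where $0<\nu\le1$. Let $t>1$ be the root of*

$$
t^n-t^{n-1}=\nu.
$$

*Then $E_m$ converges with R-order at least $t$, that is, $\liminf_m(-\log E_m)^{1/m}\ge t$. If $\nu=1/p$ for an integer $p$, then also $E_{m+n-1+p}=O(E_m^2)$.*

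*Proof.* We have $\vartheta_m\le LE_m^\nu$, and $E_m$ does not increase. The matrices and their inverses are bounded, so Theorem 3.1 applies from any cycle with the same constant. Applying it over $n-1+p$ cycles gives the last assertion.

Applied from the start, the theorem gives $E_m\le C^m\prod_{i=0}^{m-n}E_i^\nu$ for $m\ge n$. Put $\mu_m=-\log E_m$ and $\Lambda_m=\sum_{i\le m}\mu_i$. Then

$$
\mu_m\ge\nu\Lambda_{m-n}-m\log C.
$$

By (iii), $\mu_m\to\infty$, so $\Lambda_m/m\to\infty$. For any $0<\nu'<\nu$ and all large $m$, it follows that

$$
\Lambda_m-\Lambda_{m-1}=\mu_m\ge\nu'\Lambda_{m-n}.
$$

Let $t'>1$ solve $t'^n-t'^{\,n-1}=\nu'$. By induction, $\Lambda_m$ is eventually at least a positive multiple of $t'^m$, and hence so is $\mu_m$. Now let $\nu'\to\nu$. ∎

For $\nu=1$ and cycles of length one, these are the classical orders found in [5, 6]. Under the stated assumptions they persist with interleaving, and much looser searches still give an order above one. For example, with an update at every step, a tolerance proportional to $|g_j|^{1/2}$ gives $(n+1)$-step quadratic convergence. We do not claim that these R-orders are best possible.
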